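\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\title{A Tauberian theorem for nonexpansive correspondences and applications to nonzero-sum stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\Psi$ be a correspondence on a Banach space, with nonempty bounded values, that is nonexpansive for the Hausdorff distance. We show in three cases that the sets $n^{-1}\Psi^n(0)$ converge exactly when the attractors of the discounted correspondences do, and that the limits agree. In the first case $\Psi$ satisfies a scaling condition; this contains Ziliotto's Tauberian theorem for operators. In the second the space is a Hilbert space. In the third it is uniformly convex and uniformly smooth, and $\Psi$ is a union of nonexpansive maps. The conclusion can fail in $\R^3$ with the maximum norm. We apply the result to $N$-player stochastic games with bounded payoffs, arbitrary state and action sets, countably supported probabilities and public strategies. The graph of approximate Nash equilibrium payoffs, with one tolerance per player, converges uniformly for the $n$-stage games if and only if it does for the discounted games, and the limit is the same.
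\end{abstract}

\section*{Introduction}

In a stochastic game (Shapley \cite{S53}), the actions chosen at each stage determine the current payoffs and the law of the next state. The $n$-stage game rewards a player with the average of his first $n$ payoffs, and the $\lambda$-discounted game gives weight $\lambda(1-\lambda)^{m-1}$ to stage $m$. In the zero-sum case these games are summarized by their values $v_n$ and $v_\lambda$. The two families have a common limit in finite games (Bewley and Kohlberg \cite{BK76}), but may diverge when the action sets are compact (Vigeral \cite{V13}).

A Tauberian theorem deduces the convergence of one family from that of the other. Lehrer and Sorin \cite{LS92} obtained one for a single player and uniform convergence. Ziliotto \cite{Z16} extended it to zero-sum games through the following statement. Let $\Psi$ be a nonexpansive map of a Banach space $X$ such that, for some $C$,
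\begin{equation}\label{zil}
\|\lambda\Psi(x/\lambda)-\lambda'\Psi(x/\lambda')\|\le C|\lambda-\lambda'|\qquad(x\in X,\ \lambda,\lambda'\in(0,1]).\tag{Z}
\end{equation}
Then $v_n=n^{-1}\Psi^n(0)$ converges exactly when the solution of $v_\lambda=\lambda\Psi((1-\lambda)v_\lambda/\lambda)$ does, and the limits agree. Later, Khlopin \cite{K18} derived the Tauberian theorem for values, with one-sided versions, from the dynamic programming principle. More general weights were treated by Ziliotto \cite{Z18} and Khlopin \cite{K20}. For nonzero-sum games, the closest result we know is that of Khlopin \cite{K19}, which concerns the payoffs of one fixed stationary profile.

In all these results the object that converges is a single vector or function. A nonzero-sum game has a \emph{set} of equilibrium payoffs, which obeys a set-valued recursion (Abreu, Pearce and Stacchetti \cite{APS}; Feinstein, Rudloff and Zhang \cite{FRZ}). Exact equilibrium payoffs satisfy no Tauberian theorem: the two limits differ in the repeated prisoner's dilemma. They can even diverge in finite games (Renault and Ziliotto \cite{RZ}).

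This paper makes three contributions. The first is the extension of Ziliotto's theorem from maps to correspondences with nonempty bounded values (Theorem \ref{main}). It holds in every Banach space under a weakened form of \eqref{zil}. No such condition is needed in a Hilbert space, nor for a union of nonexpansive maps in a uniformly convex and uniformly smooth space, such as $L^p$ with $1<p<\infty$. We take from \cite{Z16} the idea of comparing the two evaluations on short blocks of stages. Under \eqref{zil} the comparison can be made stage by stage. Without it this is no longer possible, and we show instead that the errors cancel along each trajectory.

The second contribution is a Tauberian theorem for $N$-player stochastic games with bounded payoffs, arbitrary state and action sets, countably supported probabilities and public strategies. The object for which it holds is the graph of the map that sends a vector of tolerances to the corresponding set of approximate Nash equilibrium payoffs (Theorem \ref{graph}). In the same model, and with no convergence hypothesis, the two families of games have the same asymptotically self-generating payoff correspondences (Theorem \ref{selfgen}).

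The third contribution consists of two examples. One is a union of nonexpansive maps of $(\R^3,\|\cdot\|_\infty)$ whose two limits are a segment and a hexagon. The other is a three-player game showing that the graph cannot be replaced by the payoffs obtained with vanishing tolerances.

Section 1 deals with correspondences and Section 2 with stochastic games. Section 3 treats special classes of games, and Section 4 contains the two examples.

\section{Nonexpansive correspondences}

Let $X$ be a real Banach space and $\mathcal B$ the family of its nonempty bounded subsets. For nonempty sets $A,B$, write
\[
|A|=\sup_{a\in A}\|a\|,\qquad e(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|,\qquad d(A,B)=\max\{e(A,B),e(B,A)\}.
\]
Limits of sets refer to the Hausdorff distance $d$ and are taken closed. Fix a \emph{nonexpansive correspondence}, that is, a map $\Psi:X\to\mathcal B$ with $d(\Psi(x),\Psi(y))\le\|x-y\|$ for all $x,y$. Put $\Psi(A)=\bigcup_{a\in A}\Psi(a)$ and $c_0=|\Psi(0)|$. Then
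\[
e(\Psi(A),\Psi(B))\le e(A,B),\qquad |\Psi(A)|\le|A|+c_0 .
\]
For $w>0$ and $\lambda\in(0,1]$, define
\[
\Psi_w(A)=w\Psi(w^{-1}A),\qquad D_\lambda(A)=\Psi_\lambda((1-\lambda)A).
\]
Each $\Psi_w$ is nonexpansive. Hence $A\mapsto\overline{D_\lambda(A)}$ is a $(1-\lambda)$-contraction of the complete metric space of closed members of $\mathcal B$. Its fixed point is the attractor of $D_\lambda$ in the sense of Hutchinson \cite{H81}. The sets to be compared are
\[
V_n=n^{-1}\Psi^n(0)\qquad\text{and}\qquad V_\lambda=\overline{D_\lambda(V_\lambda)}.
\]

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{enumerate}[label=(H\arabic*)]
\item $\displaystyle\lim_{r\to1}\ \sup_{x\in X}d(\Psi_r(x),\Psi(x))=0$.
\item $X$ is a Hilbert space.
\item $X$ is uniformly convex and uniformly smooth, and $\Psi(x)=\{T(x):T\in\mathcal T\}$ for some family $\mathcal T$ of nonexpansive maps of $X$.
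\end{enumerate}
\end{assumption}

\begin{remark}
For a single-valued map, \eqref{zil} bounds the supremum in (H1) by $C|r-1|$. (For $r>1$, apply \eqref{zil} at $x/r$ with $\lambda=1$ and $\lambda'=1/r$.) So the next theorem contains \cite[Theorem 1.2]{Z16}.

In the spaces of (H2) and (H3), $n^{-1}\Psi^n(0)$ always converges when $\Psi$ is single-valued (Kohlberg and Neyman \cite{KN81}). This is false for correspondences, even on $\R$. Take $\Psi(x)=\{|x|+1,-\varphi(|x|)\}$, with $\varphi$ nondecreasing, $1$-Lipschitz and zero at $0$. Then $\min V_n=-\varphi(n-1)/n$, which need not converge.
\end{remark}

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds. Then each of the following properties implies the other, and the two limits are the same set.
\begin{enumerate}[(a)]
\item $V_n$ converges as $n\to\infty$.
\item $V_\lambda$ converges as $\lambda\to0$.
\end{enumerate}
\end{theorem}

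The applications need other ways of comparing sets, so we prove more.

\begin{definition}
A \emph{gauge} is a map $\rho:\mathcal B^2\to\R_+$ such that $\rho\le d$ and, for all $A,B,C\in\mathcal B$ and $t\ge0$,
\[
\rho(A,C)\le\rho(A,B)+\rho(B,C),\quad \rho(tA,tB)=t\rho(A,B),\quad \rho(\Psi(A),\Psi(B))\le\rho(A,B).
\]
\end{definition}

For instance, $d$, $e$ and $(A,B)\mapsto e(B,A)$ are gauges.

\begin{theorem}\label{gauge}
Suppose that Assumption \ref{ass} holds. For every gauge $\rho$ and every $W\in\mathcal B$, the following properties are equivalent.
\begin{enumerate}[(a)]
\item $\displaystyle\lim_{n\to\infty}\ \max_{1\le m\le n}\rho\big(W,\,n^{-1}\Psi^m((n-m)W)\big)=0$.
\item $\displaystyle\lim_{\lambda\to0}\ \sup_{m\ge1}\rho\big(W,\,D_\lambda^m(W)\big)=0$.
\end{enumerate}
If $\rho$ is symmetric, then (a) is equivalent to $\rho(V_n,W)\to0$, and (b) to $\rho(V_\lambda,W)\to0$.
\end{theorem}

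Theorem \ref{main} is the case $\rho=d$. The two excesses give one-sided statements, analogous to those of \cite{K18} for subsolutions and supersolutions.

We turn to the proof. For $\mu\in(0,1]^m$, let $D_\mu=D_{\mu_1}\circ\dots\circ D_{\mu_m}$. For a finite real sequence $\xi$, let $\Var(\xi)=\sum_j|\xi_{j+1}-\xi_j|$. Assumption \ref{ass} is used only in the next lemma, whose first case adapts \cite[Lemma 2.2]{Z18}.

\begin{lemma}\label{stab}
Suppose that Assumption \ref{ass} holds. Let $M\ge1$, $R\ge\max(1,c_0)$ and $\epsilon>0$. There is $\delta>0$ with the following property. Let $m\ge1$, $\mu,\mu'\in(0,1/2]^m$ and $\xi_j=\log(\mu'_j/\mu_j)$. If
\[
\sum_j\mu_j\le M,\qquad \Var(\xi)\le M,\qquad \max_j|\xi_j|\le\delta,
\]
then $d(D_\mu(A),D_{\mu'}(A))\le\epsilon$ whenever $|A|\le R$.
\end{lemma}

\begin{proof}
Take $\delta\le1$. The constants in $O(\cdot)$ depend only on $M$ and $R$. Put $\pi_j=\prod_{l\le j}(1-\mu_l)$ and $w_j=\mu_j\pi_{j-1}$. Define $\pi'_j,w'_j$ likewise, and let $r_j=w'_j/w_j$. Since $t\Psi_w(B)=\Psi_{tw}(tB)$ for $t>0$,
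\[
D_\mu(A)=\Psi_{w_1}\circ\dots\circ\Psi_{w_m}(\pi_mA).
\]
We have $\sum_l|\log(1-\mu_l')-\log(1-\mu_l)|\le2\sum_l|\mu'_l-\mu_l|\le4M\delta$. Therefore $|\pi_m-\pi'_m|=O(\delta)$, and
\begin{equation}\label{weights}
\sum_j w_j\le1,\quad \sum_j w'_j\le1,\quad \max_j|\log r_j|=O(\delta),\quad \Var(\log r)=O(1).
\end{equation}
Replacing $\pi'_mA$ by $\pi_mA$ costs $O(\delta)$. The properties \eqref{weights} are preserved if we exchange $w$ and $w'$, or reverse the order of the indices. So it is enough to prove the following under \eqref{weights}. Given $\|x_0\|\le R$ and $x_j\in\Psi_{w_j}(x_{j-1})$ for $1\le j\le m$, there are $y_0=x_0$ and $y_j\in\Psi_{w'_j}(y_{j-1})$ such that $\|x_m-y_m\|$ tends to $0$ with $\delta$, uniformly in all the other data.

Any such trajectory satisfies $\|x_j\|\le\|x_{j-1}\|+c_0w_j$. Thus $\|x_j\|\le2R$, and the sequence $(\|x_j\|)$ has variation at most $3R$. The same is true of $(\|y_j\|)$.

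\medskip\noindent\emph{Case (H1).}
We have $d(\Psi_{w'_j}(x),\Psi_{w_j}(x))=w_j\,d(\Psi_{r_j}(x/w_j),\Psi(x/w_j))$. By nonexpansiveness these errors add up. The distance between the two sets of endpoints is thus at most $\max_j\sup_xd(\Psi_{r_j}(x),\Psi(x))$, which tends to $0$ with $\delta$.

\medskip\noindent\emph{Case (H2).}
Apply nonexpansiveness to the points $x_{j-1}/w_j$ and $y_{j-1}/w'_j$. It allows us to choose $y_j$ with
\[
r_j^{-1}\|r_jx_j-y_j\|^2\le r_j^{-1}\|r_jx_{j-1}-y_{j-1}\|^2+\delta/m .
\]
In a Hilbert space, $r^{-1}\|rx-y\|^2=\|x-y\|^2+(r-1)\|x\|^2+(r^{-1}-1)\|y\|^2$. Hence
\begin{align*}
\|x_j-y_j\|^2-\|x_{j-1}-y_{j-1}\|^2\le{}&|r_j-1|\,\big|\|x_j\|^2-\|x_{j-1}\|^2\big|\\
&+|r_j^{-1}-1|\,\big|\|y_j\|^2-\|y_{j-1}\|^2\big|+\delta/m .
\end{align*}
The squared norms have variation $O(1)$, so summing gives $\|x_m-y_m\|^2=O(\delta)$.

\medskip\noindent\emph{Case (H3).}
Write $x_j=S_j(x_{j-1})$, where $S_j=w_jT_j(\cdot/w_j)$ and $T_j\in\mathcal T$. The map $S_j$ is nonexpansive and $\|S_j(0)\|\le c_0w_j$. Choose $y_j=w'_jT_j(y_{j-1}/w'_j)$. With $r_0=1$, $z_j=y_j/r_j$ and $a_j=r_{j-1}/r_j-1$, we get
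\[
z_j=S_j\big((1+a_j)z_{j-1}\big),\qquad z_0=x_0,\qquad\|z_j-y_j\|=O(\delta).
\]
By \eqref{weights}, $a_j=\log(r_{j-1}/r_j)+O(\delta)|\log(r_{j-1}/r_j)|$. Consequently
\begin{equation}\label{cancel}
\sum_j|a_j|=O(1),\qquad \sum_{j\in I}a_j=O(\delta)\quad\text{for every interval }I.
\end{equation}
Let $f_j(s)=\|sz_j-x_j\|^2$ and $p_j=f_j'(1)$, so that $p_j=O(1)$. In a uniformly smooth space, the derivative of $\|\cdot\|^2$ is uniformly continuous on bounded sets. So there is a nondecreasing function $\kappa$, depending only on $X,M,R$, with $\kappa(0^+)=0$ and
\begin{equation}\label{smooth}
|f_j(1+t)-f_j(1)-tp_j|\le|t|\,\kappa(|t|)\qquad(|t|\le1).
\end{equation}
As $f_j(1)\le f_{j-1}(1+a_j)$, we obtain for small $\delta$
\begin{equation}\label{firstorder}
\|z_m-x_m\|^2\le\sum_ja_jp_{j-1}+O\big(\kappa(\max_j|a_j|)\big).
\end{equation}
To use the cancellation in \eqref{cancel}, we show that $(p_j)$ is close to a step function with a bounded number of steps.

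\smallskip\noindent\emph{Claim.} For $s\in(0,1]$ and $\eta\in(0,1)$, the set $\{0,\dots,m\}$ can be split into intervals on each of which $\psi_j=\|sz_j-x_j\|$ oscillates by at most $2\eta$. Their number is bounded in terms of $X,M,R,s,\eta$.

\smallskip
Since $\|z_j\|\le\|z_{j-1}\|+O(w_j+|a_j|)$, the nondecreasing sequence
\[
t_j=\sum_{l=1}^j\Big(w_l+|a_l|+\big|\|z_l\|-\|z_{l-1}\|\big|\Big)
\]
is $O(1)$. For $\tau\in(0,1)$, group the indices by the value of $\lfloor t_j/\tau\rfloor$. This gives $O(1/\tau)$ intervals. Let $i<j$ lie in one of them, and put $S=S_j\circ\dots\circ S_{i+1}$. Then $S(x_i)=x_j$, and the quantities $\|S(0)\|$, $\|S(z_i)-z_j\|$ and $\|z_i\|-\|z_j\|$ are all $O(\tau)$. Thus $\zeta=S(sz_i)$ satisfies
\[
\|\zeta\|\le s\|z_j\|+O(\tau),\qquad\|z_j-\zeta\|\le(1-s)\|z_j\|+O(\tau).
\]
It follows that $\|\zeta-sz_j\|\le\eta$ if $\tau$ is small enough in terms of $X,M,R,s,\eta$. This is clear for $s=1$. For $s<1$, the vectors $u=\zeta/s$ and $v=(z_j-\zeta)/(1-s)$ have norm at most $\|z_j\|+o(1)$ as $\tau\to0$, while $su+(1-s)v=z_j$. Uniform convexity forces $u-v\to0$, and $\zeta-sz_j=s(1-s)(u-v)$.

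With this $\tau$, we have $\psi_j\le\|\zeta-x_j\|+\eta\le\psi_i+\eta$ whenever $i<j$ are in the same interval. Subdivide each interval by starting a new piece as soon as $\psi$ is more than $\eta$ below its value at the start of the current piece. This creates $O(1/\eta)$ pieces per interval, each with oscillation at most $2\eta$. The claim is proved.

\smallskip
Now fix $\eta\in(0,1)$, and $t\in(0,1)$ with $\kappa(t)\le\eta$. By \eqref{smooth}, $p_j$ is within $\eta$ of $(f_j(1)-f_j(1-t))/t$. Apply the claim with precision $t\eta$ to $s=1$ and to $s=1-t$, and take the common refinement. We get at most $L$ intervals, with $L$ independent of $\delta$ and $m$, on each of which $p_j$ oscillates by $O(\eta)$. By \eqref{cancel},
\[
\Big|\sum_ja_jp_{j-1}\Big|=O(\eta)+O(L\delta).
\]
Insert this in \eqref{firstorder}, let $\delta\to0$, and then let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauge}]
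Let $R=\max(1,c_0,|W|)$ and $\Delta(\mu)=\rho(W,D_\mu(W))$. Then $|D_\mu(W)|\le R$, so $\Delta\le2R$. The map $D_\lambda$ is $(1-\lambda)$-Lipschitz for $\rho$. Hence the concatenation $\mu\nu$ of two sequences satisfies
\begin{equation}\label{concat}
\Delta(\mu\nu)\le\Delta(\mu)+\Delta(\nu)\prod_j(1-\mu_j).
\end{equation}
Let $\lambda^{(m)}$ be the constant sequence of length $m$, and $[n,m]=(\frac1n,\frac1{n-1},\dots,\frac1{n-m+1})$. We have $D_{[n,m]}(W)=n^{-1}\Psi^m((n-m)W)$. So (a) reads $\max_m\Delta([n,m])\to0$, and (b) reads $\sup_m\Delta(\lambda^{(m)})\to0$.

\medskip\noindent$\boldsymbol{(a)\Rightarrow(b)}$.
Fix $\epsilon>0$ and $J\ge1$ with $2R\exp(-J)\le\epsilon$. By \eqref{concat}, at a cost of $\epsilon$ we may restrict attention to $\mu=\lambda^{(m)}$ with $m\le\lceil J/\lambda\rceil$. Take $\delta$ from Lemma \ref{stab} with $M=4J+6$. Set
\[
\eta=\min(\delta,1)/2,\qquad n=\lceil1/\lambda\rceil,\qquad\ell=\lceil\eta n\rceil .
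\]
Let $\mu'$ consist of the first $m$ terms of the periodic sequence with period $[n,\ell]$. It is made of at most $p=(J+1)/\eta+1$ blocks, the last of which may be incomplete. We have $(1+\lambda)^{-1}\le\mu'_j/\lambda\le(1-\eta)^{-1}$. Within a block $\log\mu'_j$ increases by at most $2\eta$, so $\Var(\xi)\le4\eta p\le M$. For small $\lambda$ the lemma applies, and \eqref{concat} gives
\[
\Delta(\mu)\le\epsilon+\Delta(\mu')\le\epsilon+p\max_{l\le n}\Delta([n,l]).
\]
As $p$ does not depend on $\lambda$, we get $\limsup_{\lambda\to0}\sup_m\Delta(\lambda^{(m)})\le2\epsilon$.

\medskip\noindent$\boldsymbol{(b)\Rightarrow(a)}$.
Fix $\epsilon\in(0,1)$. By \eqref{concat}, at a cost of $2R\epsilon$ we may restrict attention to $\mu=[n,m]$ with $m\le\lceil(1-\epsilon)n\rceil$. Then $1/n\le\mu_j\le1/(\epsilon n)$. Take $\delta$ from Lemma \ref{stab} with $M=2/\epsilon$, and set $\eta=\epsilon\delta$. Cut $\mu$ into at most $1/\eta+1$ blocks of length at most $\lceil\eta n\rceil$. Define $\mu'$ by replacing each term with the first term of its block. Then $|\xi_j|\le\eta/\epsilon=\delta$. Both sequences are monotone, so $\Var(\xi)\le2\log(1/\epsilon)\le M$. For large $n$, the lemma and \eqref{concat} give
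\[
\Delta(\mu)\le\epsilon+(1/\eta+1)\sup_{\lambda\le1/(\epsilon n)}\ \sup_l\Delta(\lambda^{(l)}).
\]
Thus $\limsup_n\max_m\Delta([n,m])\le(2R+1)\epsilon$.

\medskip
Finally, let $\rho$ be symmetric. Taking $m=n$ in (a) gives $\rho(W,V_n)\to0$. The converse follows from
\[
\Delta([n,m])\le\rho(W,V_n)+\max_{1\le j\le n}\frac jn\,\rho(V_j,W),
\]
which holds because $V_n=D_{[n,m]}(V_{n-m})$ for $m<n$. Likewise $D_\lambda^m(W)\to V_\lambda$ as $m\to\infty$, and $d(D_\lambda^m(V_\lambda),V_\lambda)=0$. Hence $\rho(W,V_\lambda)\le\sup_m\Delta(\lambda^{(m)})\le2\rho(W,V_\lambda)$.
\end{proof}

\section{Applications to nonzero-sum stochastic games}

\subsection{The model}

There are $N$ players. The set $K$ of states, the set $S$ of public signals and the action sets $A^1,\dots,A^N$ are arbitrary nonempty sets. For a set $C$, let $\mathcal P(C)$ be the set of countably supported probabilities on $C$. With $A=\prod_iA^i$, the game is given by a bounded payoff function $g:K\times A\to\R^N$ and a transition $q:K\times A\to\mathcal P(S\times K)$. We use maximum norms, and in this section and the next we normalize $\|g\|\le1$.

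At stage $m$, in state $k_m$, the players simultaneously choose an action profile $a_m$ and receive $g_m=g(k_m,a_m)$. Then $(s_m,k_{m+1})$ is drawn from $q(k_m,a_m)$ and announced. The usual model with observed actions is the case $s_m=a_m$.

Let $H$ be the set of public histories $h=(k_1,s_1,\dots,s_{t-1},k_t)$, $t\ge1$, in which every step has positive probability under some action profile. The last state of $h$ is $k(h)$. The \emph{successors} of $h$ are its extensions by one step. A (public) strategy of player $i$ is a map $\sigma^i:H\to\mathcal P(A^i)$.

The letter $\theta$ stands for the weights of either the $n$-stage game ($\theta_m=1/n$ for $m\le n$, and $0$ afterwards) or the $\lambda$-discounted game. The game starting from $k$ is $\Gamma_\theta(k)$. For a history $h$ of stage $t$ and a profile $\sigma$, define the continuation payoff and the best reply payoff by
\[
\gamma_\theta(h,\sigma)=\E_{h,\sigma}\sum_{m\ge t}\theta_mg_m,\qquad
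\beta^i_\theta(h,\sigma)=\sup_{\tau^i}\gamma^i_\theta(h,\tau^i,\sigma^{-i}).
\]
The weights are not renormalized after $h$. The profile $\sigma$ is an \emph{$\eta$-perfect equilibrium} of $\Gamma_\theta(k)$ if $\beta^i_\theta(h,\sigma)-\gamma^i_\theta(h,\sigma)\le\eta$ for all $i$ and all $h$ starting from $k$. It is \emph{perfect} if this holds with $\eta=0$.

\subsection{Tauberian theorems}

For a vector of tolerances $\varepsilon\in\R_+^N$, the $\varepsilon$-Nash equilibrium payoffs and their graph are
\begin{align*}
E^\varepsilon_\theta(k)&=\{\gamma_\theta(k,\sigma):\ \beta_\theta(k,\sigma)\le\gamma_\theta(k,\sigma)+\varepsilon\},\\
G_\theta(k)&=\{(u,\varepsilon)\in\R^N\times\R_+^N:\ u\in E^\varepsilon_\theta(k)\}.
\end{align*}
The graph is nonempty even if the game has no equilibrium.

\begin{theorem}\label{graph}
In the model above, each of the following properties implies the other, and the two limits are the same correspondence.
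\begin{enumerate}[(a)]
\item $G_n(k)$ converges as $n\to\infty$, uniformly in $k\in K$.
\item $G_\lambda(k)$ converges as $\lambda\to0$, uniformly in $k\in K$.
\end{enumerate}
\end{theorem}

The second result uses an approximate form of the self-generation of \cite{APS}. Let $Y$ assign to each state a nonempty subset of $[-1,1]^N$. Let $m\ge1$ satisfy $\theta_m>0$. An \emph{$(m,Y)$-truncation} of $\Gamma_\theta(k)$ is a game that stops after stage $m$ and then pays $(\sum_{j>m}\theta_j)z(h)$. Here $h$ is the history of stage $m+1$, and $z$ is some function with $z(h)\in Y(k(h))$. The definitions of $\gamma$, $\beta$ and perfection extend to truncations.

\begin{definition}
The correspondence $Y$ is \emph{$\eta$-self-generating} for $\theta$ if, for all $k$, all $u\in Y(k)$ and all $m$ with $\theta_m>0$, some $(m,Y)$-truncation of $\Gamma_\theta(k)$ has an $\eta$-perfect equilibrium with payoff within $\eta$ of $u$.
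\end{definition}

\begin{theorem}\label{selfgen}
In the model above, the following properties of $Y$ are equivalent.
\begin{enumerate}[(a)]
\item For every $\eta>0$, $Y$ is $\eta$-self-generating for all large $n$.
\item For every $\eta>0$, $Y$ is $\eta$-self-generating for all small $\lambda$.
\end{enumerate}
\end{theorem}

The incentive constraints make the recursion of \cite{APS} discontinuous. We therefore drop them, and record the gains from deviations in extra coordinates. Let $X$ be the space of bounded maps $f=(u,b,r):H\to\R^N\times\R^N\times\R$, with the supremum norm. For a profile $\sigma$, define $T_\sigma(f)=(\tilde u,\tilde b,\tilde r)$ by
\begin{align*}
\tilde u(h)&=\E_{\sigma(h)}\big[g(k(h),a)+u(h')\big],\\
\tilde b^i(h)&=\sup_{a^i\in A^i}\E_{a^i,\sigma^{-i}(h)}\big[g^i(k(h),a)+b^i(h')\big],\\
\tilde r(h)&=\max\Big\{\tfrac12\max_i\big(\tilde b^i(h)-\tilde u^i(h)\big),\ \sup_{h'}r(h')\Big\}.
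\end{align*}
In the first two lines, $a$ is the random action profile and $h'$ is the successor of $h$ drawn from $q(k(h),a)$. In the third, $h'$ ranges over all successors of $h$. Each $T_\sigma$ is nonexpansive, so $\Psi(f)=\{T_\sigma(f):\sigma\}$ is a nonexpansive correspondence. Passing from $\Psi$ to $\Psi_w$ replaces $g$ by $wg$. Hence $d(\Psi_w(f),\Psi(f))\le|w-1|$, and (H1) holds.

If $F$ assigns to each state a nonempty subset of a fixed bounded set of $\R^{2N+1}$, put
\[
\langle F\rangle=\{f\in X: f(h)\in F(k(h))\text{ for all }h\}.
\]
Then $e(\langle F\rangle,\langle F'\rangle)=\sup_ke(F(k),F'(k))$. The \emph{record} of a profile, in a game starting from $k$, is the triple
\[
\Big(\gamma(k,\sigma),\ \beta(k,\sigma),\ \tfrac12\sup_{i,h}\big(\beta^i(h,\sigma)-\gamma^i(h,\sigma)\big)\Big),
\]
where $h$ ranges over the histories of that game. Let $F_\theta(k)$ be the set of records in $\Gamma_\theta(k)$, and let $\hat Y(k)=\{(u,u,0):u\in Y(k)\}$.

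\begin{lemma}\label{repr}
Let $\mu=[n,m]$ in the $n$-stage case and $\mu=\lambda^{(m)}$ in the discounted case. Then $D_\mu(\langle\hat Y\rangle)=\langle F\rangle$, where $F(k)$ is the set of records of all profiles in all $(m,Y)$-truncations of $\Gamma_\theta(k)$. Moreover $d(V_\theta,\langle F_\theta\rangle)=0$.
\end{lemma}

\begin{proof}
The value of $T_\sigma(f)$ at $h$ depends only on $k(h)$, on $\sigma(h)$, and on the values of $f$ at the successors of $h$. Distinct histories have disjoint sets of successors, so these choices can be made independently for each $h$. Thus $\Psi_w$ maps a set $\langle F\rangle$ to a set $\langle F'\rangle$. The elements of $F'(k)$ are obtained by choosing a mixed action profile and, for each successor $(k,s,k')$, an element of $F(k')$, and applying the three formulas with payoff $wg$.

These formulas are the backward recursions for the payoff, the best reply payoff and half the largest gain from a deviation. Since
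\[
D_\mu(B)=\Psi_{\theta_1}\circ\dots\circ\Psi_{\theta_m}\Big(\big(\textstyle\sum_{j>m}\theta_j\big)B\Big),
\]
the first assertion follows by induction on the number of stages left. For the second, take $Y=\{0\}$. In the $n$-stage case let $m=n$. In the discounted case, deleting the payoffs after stage $m$ moves each record by at most $(1-\lambda)^m$, and we let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{graph}]
Let $Q_0=\{0\}\times\R^N_+$ and
\begin{equation}\label{Zdef}
Z_\theta(k)=\{(u,b)\in[-1,1]^{2N}:\ u=\gamma_\theta(k,\sigma)\text{ and }b\ge\beta_\theta(k,\sigma)\text{ for some }\sigma\}.
\end{equation}
The linear change of variables $b=u+\varepsilon$ turns $G_\theta(k)$ into $Z_\theta(k)+Q_0$. The sets $Z_\theta(k)$ and their limits are stable under raising $b$ inside the cube. Adding $Q_0$ preserves the distance between two sets with this property, as one sees by cutting the coordinates of $b$ at $1$. So $G_\theta$ converges uniformly exactly when $Z_\theta$ does, and the limits determine each other.

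Let $Q=\{(0,b,r)\in X:b\ge0\}$ and $\rho(B,B')=d(B+Q,B'+Q)$. We have
\[
e(B+Q,B'+Q)=\sup_{(u,b,r)\in B}\ \inf_{(u',b',r')\in B'}\max\{\|u-u'\|,\|(b'-b)^+\|\}.
\]
The maximum on the right does not increase when the same $T_\sigma$ is applied to both points. Indeed, $\tilde u$ is a nonexpansive function of $u$ alone, and $\tilde b$ is a monotone nonexpansive function of $b$ alone. The other properties of a gauge are immediate, so $\rho$ is a symmetric gauge.

Suppose that one of the two families $Z_\theta$ converges uniformly to $Z$, and put $W=\langle Z\times\{0\}\rangle$. By Lemma \ref{repr}, $\rho(V_\theta,W)=\sup_kd(Z_\theta(k),Z(k))$ for both families. Theorem \ref{gauge} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{selfgen}]
Let $W=\langle\hat Y\rangle$, and let $\alpha_\theta$ be the supremum over $m$ of $e(W,D_\mu(W))$, with $\mu$ as in Lemma \ref{repr}. By that lemma, $\alpha_\theta<\eta$ implies that $Y$ is $2\eta$-self-generating for $\theta$. Conversely, $\eta$-self-generation implies $\alpha_\theta\le2\eta$. Apply Theorem \ref{gauge} with $\rho=e$.
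\end{proof}

Let $P_\theta(k)$ be the set of perfect equilibrium payoffs of $\Gamma_\theta(k)$.

\begin{corollary}\label{perfect}
Suppose that the sets $P_n(k)$ are nonempty and converge to $Y(k)$, uniformly in $k$. Let $\eta>0$. Then for all small $\lambda$ and all $k$, each point of $Y(k)$ is within $\eta$ of the payoff of an $\eta$-perfect equilibrium of $\Gamma_\lambda(k)$. The same holds with the two families of games exchanged.
\end{corollary}

\begin{proof}
A perfect equilibrium remains perfect if the game is stopped after stage $m$ and its own continuation payoffs are paid. These lie in $(1-m/n)P_{n-m}(k(h))$ in the $n$-stage case with $m<n$, and in $(1-\lambda)^mP_\lambda(k(h))$ in the discounted case. Their distance to $(\sum_{j>m}\theta_j)Y(k(h))$ is therefore at most
\[
\max_{1\le j\le n}\frac jn\sup_kd(P_j(k),Y(k)),\qquad\text{respectively}\qquad\sup_kd(P_\lambda(k),Y(k)).
\]
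This bound tends to $0$ for the convergent family. Changing terminal payoffs by at most $\alpha$ changes $\gamma$ and $\beta$ by at most $\alpha$. So $Y$ has the property of Theorem \ref{selfgen} for that family, and hence for the other. It remains to take $m=n$, or $m$ such that $(1-\lambda)^m$ is negligible.
\end{proof}

In a two-player zero-sum game with finite action sets and observed actions, $P_\theta(k)=\{(v_\theta(k),-v_\theta(k))\}$, and every $\eta$-equilibrium payoff is within $\eta$ of this point. For these games Corollary \ref{perfect} reduces to the Tauberian theorem for values of \cite{Z16}.

\section{Examples of nonzero-sum stochastic games}

\subsection{Finite state spaces and hidden stochastic games}

A \emph{hidden stochastic game} \cite{RZ} has a finite set $\Omega$ of unobserved states, finite action sets and a finite set of public signals. Actions and signals are observed. Taking the common belief as the state puts it in our model, with $K=\mathcal P(\Omega)$.

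\begin{proposition}
Suppose that $K$ is finite, with arbitrary action sets, or that the game is a hidden stochastic game. Then $G_n(k)$ converges for every $k\in K$ if and only if $G_\lambda(k)$ converges for every $k\in K$, and the limits agree.
\end{proposition}

\begin{proof}
By Theorem \ref{graph}, it suffices to check that pointwise convergence is uniform. This is clear for finite $K$. In a hidden game, view strategies as functions of past actions and signals. For a fixed profile, $\gamma_\theta$ and $\beta_\theta$ are $1$-Lipschitz functions of the initial belief for the $\ell^1$ norm. So all the maps $G_\theta$ are $2$-Lipschitz on the compact set $\mathcal P(\Omega)$.
\end{proof}

\subsection{Games with a recurrent state}

Here the $n$-stage graphs are easy to handle, and Theorem \ref{graph} gives the discounted limit.

\begin{proposition}
Suppose that there are $k_0\in K$ and $L<\infty$ such that, from every state and under every profile, the expected number of stages played before the state first equals $k_0$ is at most $L$. Then $G_n$ and $G_\lambda$ converge uniformly to the same convex set, which does not depend on the state.
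\end{proposition}

\begin{proof}
With the notation \eqref{Zdef}, let $Z$ be the closed convex hull of the cluster points of all sequences $z_n\in Z_n(k_0)$. It suffices to show that $Z_n(k)\to Z$ uniformly.

Given $k$ and $\sigma$, let $\sigma'$ be the random continuation profile at the first visit to $k_0$. Then $\gamma_n(k,\sigma)$ is within $2L/n$ of $\E\gamma_n(k_0,\sigma')$. A player may conform until that visit and deviate afterwards, so $\beta^i_n(k,\sigma)\ge\E\beta^i_n(k_0,\sigma')-2L/n$. Thus every point of $Z_n(k)$ is within $2L/n$ of the closed convex hull of $Z_n(k_0)$. By compactness $e(Z_n(k_0),Z)\to0$, and therefore $\sup_ke(Z_n(k),Z)\to0$.

Conversely, let $z\in Z$ and $\eta>0$. Then $z$ is within $\eta$ of a finite convex combination $\sum_l\alpha_l(u_l,b_l)$, where $(u_l,b_l)\in Z_{n_l}(k_0)$ comes from a profile $\sigma_l$ and $n_l\ge L/\eta$. Divide the $n$ stages into $\lfloor\alpha_ln/n_l\rfloor$ blocks of length $n_l$ for each $l$, and a bounded number of other stages. In a block of type $l$, play fixed actions until $k_0$ is reached, and then start $\sigma_l$ afresh. The expected total payoff of the block is within $2L$ of $n_lu_l$. If player $i$ deviates, he gets at most $n_lb_l^i+2L$ in it. So $z$ is within $3\eta+O(1/n)$ of $Z_n(k)$, uniformly in $k$. As $Z$ is compact, $\sup_ke(Z,Z_n(k))\to0$.
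\end{proof}

\section{Two examples}

\subsection{A correspondence with two distinct limits}

\begin{theorem}\label{ex1}
On $\R^3$ with the maximum norm there is a correspondence $\Psi$, with bounded values, that is a union of nonexpansive maps and satisfies
\begin{align*}
\lim_{n\to\infty}V_n&=\{(1,x,y):\ |x|\le1,\ x+y=0\},\\
\lim_{\lambda\to0}V_\lambda&=\{(1,x,y):\ |x|\le1,\ |y|\le1,\ |x+y|\le1\}.
\end{align*}
Moreover, $d(\Psi_r(z),\Psi(z))\le2+2r$ for all $z\in\R^3$ and $r>0$.
\end{theorem}

Thus (H1) cannot be weakened to boundedness, and the condition on the space cannot be deleted from (H2) or (H3). We do not know whether (H3) remains sufficient with only one of its two geometric conditions, or for all nonexpansive correspondences.

The idea is to let a point slide freely along the level curves of a function that grows like $(x+y)/2$, but whose level curves are staircases. Without discounting, the level stays bounded. With discounting, a point on a suitable step of the staircase changes level at every stage. The failure of the nonlinear Trotter formula in general Banach spaces (Kurtz and Pierre \cite{KP84}) is a related phenomenon.

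\medskip\noindent\textbf{Step 1.} The correspondence.

Let $\phi(h)\in[0,2]$ be the distance from $h$ to $4\mathbb Z$, and let
\[
U(x,y)=\frac{x+y}2+\phi\Big(\frac{x-y}2\Big).
\]
This function is $1$-Lipschitz and nondecreasing in each variable. Write $[s]_t=\max(-|t|,\min(s,|t|))$, and define
\[
p(c,t,h)=\big([c+h-\phi(h)]_t,\ [c-h-\phi(h)]_t\big),\qquad\Lambda(c,t)=\{p(c,t,h):h\in\R\}.
\]
The maps $T_h(t,x,y)=\big(t+1,\,p(U(x,y),t,h)\big)$ are nonexpansive. Put $\Psi(z)=\{T_h(z):h\in\R\}$. Replacing $\phi$ by $0$ gives a positively homogeneous correspondence at distance at most $2$ from $\Psi$. This proves the last assertion of the theorem.

For $t\ge0$ we have
\begin{equation}\label{level}
\min(c,0)\le U(z)\le\max(c,2)\qquad\text{for all }z\in\Lambda(c,t).
\end{equation}
Indeed, $U$ equals $c$ at the point defining $z$ before truncation. If the truncation raises no coordinate, then $U(z)\le c$. Otherwise one coordinate of $z$ is $-t$ and the other is at most $t$, so $U(z)\le\phi(t)\le2$. The lower bound is proved in the same way.

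\medskip\noindent\textbf{Step 2.} The limit of $V_n$.

By \eqref{level} and induction, $\Psi^n(0)=\{n\}\times\bigcup_{c\in C_n}\Lambda(c,n-1)$ for some nonempty set $C_n\subset[0,2]$. Each of these sets $\Lambda(c,n-1)$ is within distance $2$ of the segment $\{(x,-x):|x|\le n-1\}$. This gives the first limit.

\medskip\noindent\textbf{Step 3.} The limit of $V_\lambda$.

Put $\bar\lambda=1-\lambda$ and $t=\bar\lambda/\lambda$, and assume $t\ge20$. Let $B_0=\{(1/\lambda,0,0)\}$ and $B_{j+1}=\Psi(\bar\lambda B_j)$, so that $\lambda B_j\to V_\lambda$. Then $B_{j+1}=\{1/\lambda\}\times\bigcup_{c\in I_j}\Lambda(c,t)$, where
\[
I_0=\{0\},\qquad I_{j+1}=\{U(\bar\lambda z):z\in\Lambda(c,t),\ c\in I_j\}.
\]
By continuity, each $I_j$ is an interval.

Let $z=(m+h,m-h)\in[-t,t]^2$. Then $|h|\le t-|m|$, and $|U(\bar\lambda z)-U(z)+\lambda m|\le\lambda|h|$. Hence $|U(\bar\lambda z)-U(z)+2\lambda m|\le\lambda t$. Since $|m-U(z)|\le2$,
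\[
|U(\bar\lambda z)|\le(1-2\lambda)|U(z)|+\lambda(t+4).
\]
With \eqref{level}, this gives $I_j\subset[-t/2-2,\,t/2+2]$ by induction.

Now let $c\in I_j$ and $h\in[t-|c|-6,\,t-|c|-2]$. No truncation occurs in $z=p(c,t,h)$, and $0<\lambda h<1$. We may choose $h\in4\mathbb Z$, and then $U(\bar\lambda z)=\bar\lambda c+\lambda h$. We may also choose $h\in4\mathbb Z+2$, and then $U(\bar\lambda z)=\bar\lambda c-\lambda(h-2)$. By induction, both $s_j=\sup I_j$ and $s_j=-\inf I_j$ are nonnegative and satisfy
\[
s_{j+1}\ge(1-2\lambda)s_j+\lambda(t-8).
\]
So $\liminf_js_j\ge t/2-4$, and $I_j$ is within distance $5$ of $[-t/2,t/2]$ for large $j$. Then $\bigcup_{c\in I_j}\Lambda(c,t)$ is within distance $7$ of
\[
\{([c+h]_t,[c-h]_t):|c|\le t/2,\ h\in\R\}=\{(x,y)\in[-t,t]^2:|x+y|\le t\}.
\]
Multiply by $\lambda$, let $j\to\infty$, and then let $\lambda\to0$. Theorem \ref{ex1} follows.\qed

\subsection{Vanishing tolerances are not enough}

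The gap in the prisoner's dilemma disappears as soon as a small tolerance is allowed. One might therefore hope for a version of Theorem \ref{graph} that involves only tolerances tending to $0$. The next example rules this out.

\begin{theorem}
There are a three-player game, with countably many states, finite action sets and observed actions, and a function $v:K\to\R^3$, with the following properties.
\begin{enumerate}[(i)]
\item For all $n$ and $k$, $v(k)\in P_n(k)$. For $\eta\in(0,1]$, every point of $E_n^{(\eta,\eta,\eta)}(k)$ is within $7\sqrt\eta+1/n$ of $v(k)$.
\item For every integer $L\ge1$ and $\lambda=1/L$, there is a state $k$ such that $P_\lambda(k)$ contains a point at distance at least $1/2$ from $v(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each rational $x\in[0,1]$ there is an absorbing state $x^*$ with payoff $v(x^*)=(x,-x,0)$. The other states are the pairs of integers $(L,j)$ with $1\le j\le L$. We put $v(L,j)=(j/L,-j/L,0)$ and identify $(L,0)$ with $0^*$.

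Player 3 has a single action, and Players 1 and 2 may continue or quit. If one of them quits in state $(L,j)$, the stage payoff is $v(L,j)$ and the next state is $(j/L)^*$. If both continue, the stage payoff is $(y,-y,1)$ with $y=1+(j-1)/L$, and the next state is $(L,j-1)$.

(i) The profile in which both players always quit is a perfect equilibrium with payoff $v$. Consider an $(\eta,\eta,\eta)$-Nash equilibrium of $\Gamma_n(L,j)$. For $m\le\min(n,j)$, let $p_m$ be the probability that nobody quits in stages $1,\dots,m$. Postponing the exit from stage $m$ to stage $m+1$ changes the total payoff of Player 1 by $d_m=1-(n-m+1)/L$. So his expected total payoff is $nj/L+\sum_mp_md_m$.

Either player can conform before stage $t$ and quit at stage $t$. Hence
\[
\Big|\sum_{m\ge t}p_md_m\Big|\le\eta n\qquad\text{for every }t.
\]
Taking $t=1$ settles the first two coordinates. Since $d_m$ is increasing, we also get $\sum_mp_m|d_m|\le3\eta n$. Player 3 receives $n^{-1}\sum_mp_m$. If $L\ge2n$, then $d_m\ge1/2$, and this payoff is at most $6\eta$. If $L<2n$, at most $4\sqrt\eta\,n+1$ indices satisfy $|d_m|<\sqrt\eta$, and the others contribute at most $3\sqrt\eta\,n$ to $\sum_mp_m$.

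(ii) For $\lambda=1/L$ we have $\lambda y+(1-\lambda)(j-1)/L=j/L$. So from each state $(L,j)$, the discounted payoffs of Players 1 and 2 do not depend on the strategies. In particular, always continuing is a perfect equilibrium of $\Gamma_\lambda(L,L)$. It gives Player 3 the payoff $1-(1-1/L)^L\ge1/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58 (1990), 1041--1063.
\bibitem{BK76} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.} 1 (1976), 197--208.
\bibitem{FRZ} Z. Feinstein, B. Rudloff and J. Zhang. Dynamic set values for nonzero sum games with multiple equilibriums. arXiv:2002.00449.
\bibitem{H81} J. E. Hutchinson. Fractals and self-similarity. \emph{Indiana Univ. Math. J.} 30 (1981), 713--747.
\bibitem{K18} D. Khlopin. Tauberian theorem for value functions. \emph{Dyn. Games Appl.} 8 (2018). arXiv:1607.06067.
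\bibitem{K19} D. Khlopin. On Tauberian theorem for stationary Nash equilibria. \emph{Optim. Lett.} 13 (2019).
\bibitem{K20} D. Khlopin. Asymptotics of values in dynamic games on large intervals. \emph{St. Petersburg Math. J.} 31 (2020), 157--179.
\bibitem{KN81} E. Kohlberg and A. Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. \emph{Israel J. Math.} 38 (1981), 269--275.
\bibitem{KP84} T. G. Kurtz and M. Pierre. A counterexample for the Trotter product formula. \emph{J. Differential Equations} 52 (1984), 407--414.
\bibitem{LS92} E. Lehrer and S. Sorin. A uniform Tauberian theorem in dynamic programming. \emph{Math. Oper. Res.} 17 (1992), 303--307.
\bibitem{RZ} J. Renault and B. Ziliotto. Hidden stochastic games and limit equilibrium payoffs. arXiv:1407.3028.
\bibitem{S53} L. S. Shapley. Stochastic games. \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 1095--1100.
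\bibitem{V13} G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.} 3 (2013), 172--186.
\bibitem{Z16} B. Ziliotto. A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. \emph{Math. Oper. Res.} 41 (2016). arXiv:1501.06525.
\bibitem{Z18} B. Ziliotto. Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games. \emph{Games Econom. Behav.} 108 (2018). arXiv:1609.02175.
\end{thebibliography}
\end{document}
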